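# Infinite Divisibility and the Optimal Query Complexity of Matrix-based Rényi's Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-based Rényi's entropy is commonly approximated from products of an $n\times n$ kernel matrix with vectors, and about $1/\epsilon$ products are regarded as optimal for accuracy $\epsilon$. The lower bound behind this view concerns arbitrary positive semi-definite matrices, whereas the entropy is defined for infinitely divisible kernels. We ask whether this hypothesis changes the number of products required, and show that it does. For every integer order $\alpha\ge2$, the complexity is $\min\{n,\epsilon^{-\alpha/(2\alpha-1)}\}$ up to polylogarithmic factors. In particular, the quadratic entropy costs $\epsilon^{-2/3}$ products. For every order $\alpha\neq1$, about $\sqrt{\kappa/\epsilon}$ products suffice at condition number $\kappa$, in place of the known $\sqrt\kappa/\epsilon$. Our upper and lower bounds also match for non-integer orders over an explicit range of $\kappa$. Nonnegativity of the kernel does not explain the gain: under that hypothesis alone, the optimal exponent for integer orders is $2\alpha/(3\alpha-2)$.

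## I. Introduction

Rényi's entropies [2] measure the spread of a distribution on a scale indexed by an order $\alpha$. Sanchez Giraldo, Rao and Principe [3] applied the same formula to the eigenvalues of a normalized Gram matrix, which gives an information measure that needs no density estimate. They required the kernel to be *infinitely divisible*, so that it interacts well with the entrywise products used for joint entropy. Gaussian kernels of every dimension and bandwidth have this property.

To avoid an eigendecomposition, Gong et al. [4] estimated the entropy from matrix-vector products. Dong, Gong, Yu and Li [1] then used the Hutch++ trace estimator [5] to obtain $O(1/\epsilon)$ products for integer orders, and about $\sqrt\kappa/\epsilon$ for the others. They argued that $1/\epsilon$ is nearly optimal by transferring a lower bound for trace estimation. For $\alpha=2$ the task is to estimate a Frobenius norm, and $1/\epsilon$ is indeed optimal for general matrices; see [6] for a recent account.

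The transferred lower bound, however, does not produce infinitely divisible matrices, and the algorithms in [1], [4] make no use of the hypothesis. This suggests a question: *does the assumption under which the entropy is defined make it cheaper to estimate?* Spectral decay cannot supply the answer, since the identity matrix is infinitely divisible.

We answer the question by learning a full-rank surrogate of the kernel matrix from products, and estimating only the difference between the two traces. Define

$$\gamma=\frac{\alpha}{2\alpha-1}\quad(\alpha>1),\qquad\gamma=1\quad(\alpha<1).$$

The results are as follows.

- For integer $\alpha\ge2$, the number of products needed is $\tilde\Theta(\min\{n,\epsilon^{-\gamma}\})$.
- At condition number at most $\kappa$, it is $\tilde\Theta(\min\{\sqrt{\kappa/\epsilon},\epsilon^{-\gamma}\})$ in the worst case. This holds for all $\kappa\ge6$ if $\alpha$ is an integer, for $6\le\kappa\le\epsilon^{-3\gamma}$ if $\alpha\ge8/7$, and for $6\le\kappa\le\epsilon^{-\gamma}$ at every other order.
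- If the kernel is only assumed to be nonnegative, the complexity for integer orders rises to $\tilde\Theta(\min\{n,\epsilon^{-2\alpha/(3\alpha-2)}\})$.

These results count products, the resource to which the optimality claim in [1] refers. Our algorithms do heavy computation between products, and we claim no gain in running time.

## II. Preliminaries

We write $K^{\circ r}$ for an entrywise power and PSD for symmetric positive semi-definite.

**Definition II.1** (cf. [3]). Let $\mathcal C_n$ be the convex set of $n\times n$ PSD matrices with unit diagonal and nonnegative entries. A matrix $K\in\mathcal C_n$ is *infinitely divisible* if $K^{\circ r}$ is PSD for every $r>0$. Put

$$\mathcal D_n=\{K/n:K\in\mathcal C_n\},\qquad\mathcal K_n=\{K/n:K\in\mathcal C_n\text{ is infinitely divisible}\}.$$

For $\alpha>0$ with $\alpha\ne1$, the entropy of such a matrix $A$ is $S_\alpha(A)=\frac1{1-\alpha}\log\operatorname{tr}A^\alpha$.

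The extreme eigenvalues of $A$ are $u\le v$, and $\kappa\in[1,\infty]$ is a given upper bound on $v/u$.

**Definition II.2.** An *$\epsilon$-estimator* on a class of matrices is a randomized algorithm that accesses $A$ only through adaptive exact queries $x\mapsto Ax$. For every $A$ in the class, it must return $S_\alpha(A)\pm\epsilon$ with probability at least $2/3$.

A median of $O(\log(1/\delta))$ runs has failure probability $\delta$. Since $\log(1/v)\le S_\alpha(A)\le\log n$, our upper bounds also hold for the relative error used in [1] whenever $v$ is bounded away from $1$. Our lower bounds hold for relative error with $\epsilon\log n$ in place of $\epsilon$.

The order $\alpha$ is fixed, and constants may depend on it. A tilde hides powers of $\log(n/\epsilon)$. We write $\sigma_i(X)$ for the singular values of $X$ in decreasing order, and $\|X\|$, $\|X\|_F$, $\|X\|_q$ for its spectral, Frobenius and Schatten norms. Throughout, $n\ge3$, $\epsilon\le1/2$ and $L=\lceil\log n\rceil$.

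## III. Approximation Algorithms

### A. Learning a Surrogate

For a unit vector $a$ with nonnegative entries, let $|X|_a=\sum_{i,j}a_ia_j|X_{ij}|$. Infinite divisibility allows a spectral approximation to be turned into an entrywise one without further queries.

**Proposition III.1.** *Let $K\in\mathcal C_n$ be infinitely divisible with $\|K\|\le\beta$. Let $M$ be symmetric with $\|K-M\|\le r\le2\beta$. If $\hat C$ solves the convex program*

$$\min_{C\in\mathcal C_n}\ \sum_{i,j}a_ia_j\Big(\frac{C_{ij}^{L+1}}{L+1}-M_{ij}C_{ij}\Big),\tag{1}$$

*then $\hat K=\hat C^{\circ L}$ satisfies $|K-\hat K|_a\le12L\sqrt{r\beta}$.*

A small entrywise error, in turn, makes the next spectral improvement cheap. Algorithm 1 alternates between the two.

**Algorithm 1: Spectral approximation**

*Input:* Queries to $K=nA$ and a parameter $k\ge1$. *Output:* An approximation to $A$.

1. Set $p=2L$, $\beta=(\mathbf 1^\top K^p\mathbf 1)^{1/p}$, $M=0$ and $r=2\beta$. Repeat steps 2–5 while $r>\beta/(2k)$.
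2. Set $w=12L\sqrt{r\beta}$ and $\xi=r/(80w)$. Draw $G\in\mathbb R^{n\times s}$ with independent $N(0,1/s)$ entries, where $s=\lceil C\xi^{-2}L\rceil$ for a large constant $C$.
3. With $U=(K-M)^L$ and $V=(K-M)^{L-1}$, compute $UG$, $VG$ and $KVG$. If $UG=0$, go to step 6. Otherwise use the rows of $UG$ and $VG$ to define
$$a_i^2=\frac{\|(UG)_i\|^2}{2\|UG\|_F^2}+\frac{\|(VG)_i\|^2}{2\|VG\|_F^2},$$
and obtain $\hat K$ from (1).
4. Find a symmetric $M'$ minimizing $\|M'-M\|_p$ subject to $M'VG=KVG$ and $|M'-\hat K|_a\le w$.
5. Set $M\leftarrow M+(M'-M)/(2p)$ and $r\leftarrow(3/4)^{1/p}r$.
6. Return $M/n$.

**Theorem III.2.** *For $A\in\mathcal K_n$ and $k\le n$, Algorithm 1 makes $O(k\log^5n)$ queries. With probability at least $0.99$, its output is within $v/k$ of $A$ in spectral norm. Moreover, $\bar v=\beta/n$ lies in $[v,2v]$.*

Orders between $1$ and $2$ give more weight to small eigenvalues. For them we also need the following guarantee, which is obtained by a different method.

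**Theorem III.3.** *For $A\in\mathcal K_n$ and $k\le n$, there is an algorithm that makes $\tilde O(k)$ queries and, with probability at least $0.99$, returns a matrix within $\|A\|_F/\sqrt k$ of $A$ in Frobenius norm.*

**Remark III.4.** Approximations of rank $k\ll n$ meet neither guarantee, even for $A=I/n$. Algorithm 1 solves only convex programs, whereas the algorithm of Theorem III.3 uses exhaustive search. When $k>n$, one simply reads $A$ with $n$ queries.

We call a PSD matrix $B$ a *$k$-surrogate* if

$$\operatorname{tr}B^\alpha\le\operatorname{tr}A^\alpha,\qquad\|A-B\|\le\tau:=\frac{\bar v}{2k},\qquad\|A-B\|_F\le\frac{\|A\|_F}{\sqrt k},\tag{2}$$

where the last condition is imposed only for $1<\alpha<2$.

To construct one, estimate $\|A\|_F$ within a constant factor by $O(1)$ Gaussian queries, and apply the two theorems with a constant multiple of $k$. This gives explicit balls containing $A$ whose diameters are at most the distances in (2). Let $B$ minimize $\operatorname{tr}B^\alpha$ over the PSD matrices in these balls. Since $A$ is feasible, (2) holds. The construction takes $\tilde O(k)$ queries and succeeds with probability at least $0.97$.

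### B. Integer Order Approach

Let $\mathrm H_s(D)$ denote the Hutch++ estimate of $\operatorname{tr}D$ from $O(s)$ products with $D$, as specified in Lemma A.2.

**Algorithm 2: Integer order estimation**

*Input:* Queries to $A$, an integer $\alpha\ge2$ and an integer $k$. *Output:* An approximation to $S_\alpha(A)$.

1. Construct a $k$-surrogate $B$.
2. Return $\frac1{1-\alpha}\log\big(\operatorname{tr}B^\alpha+\mathrm H_k(A^\alpha-B^\alpha)\big)$.

**Theorem III.5.** *For a suitable $k=O(\epsilon^{-\gamma})$, Algorithm 2 is an $\epsilon$-estimator on $\mathcal K_n$ with $\tilde O(\epsilon^{-\alpha/(2\alpha-1)})$ queries.*

**Remark III.6.** The exponent is $2/3$ for $\alpha=2$ and $3/5$ for $\alpha=3$, and it tends to $1/2$ as $\alpha$ grows. Entrywise products preserve infinite divisibility, so the theorem also covers joint entropies, given queries to the joint kernel matrix.

### C. Resolvent Approach

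For general $\alpha$, put $m=\lceil\alpha\rceil+1$ and $R_t(A)=A(A+tI)^{-1}$. Then

$$\operatorname{tr}A^\alpha=\frac1{c_\alpha}\int_0^\infty t^{\alpha-1}\operatorname{tr}R_t(A)^m\,dt,\qquad c_\alpha=\int_0^\infty\frac{t^{\alpha-1}}{(1+t)^m}\,dt.$$

Here the surrogate also serves as a preconditioner. Small values of $t$ are expensive to handle but contribute little variance, so they receive fewer random vectors.

**Algorithm 3: Real order estimation**

*Input:* Queries to $A$ and parameters $\alpha,\kappa,k,\epsilon_0$. *Output:* An approximation to $S_\alpha(A)$.

1. Construct a $k$-surrogate $B$. Set $u_0=\bar v/(2\kappa)$ and $h=1/\log(1/\epsilon_0)$.
2. Take as nodes the numbers $t=e^{jh}$, $j\in\mathbb Z$, that lie in $[\bar v(\epsilon_0/n)^{1/\alpha},\ \bar v/\epsilon_0]$.
3. At each node set $y_t=\tau/(t+u_0)$ and $s_t=\lceil k/\max\{1,\sqrt{y_t}\}\rceil$. Let $\tilde R_t$ approximate $R_t(A)$ within $\epsilon_0^{\alpha+1}/n$ by Chebyshev iteration with preconditioner $B+(t+\tau)I$.
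4. Compute $Z_t=\operatorname{tr}R_t(B)^m+\mathrm H_{s_t}\big(\tilde R_t^m-R_t(B)^m\big)$.
5. Return $\frac1{1-\alpha}\log\big(\frac h{c_\alpha}\sum_tt^\alpha Z_t\big)$.

**Theorem III.7.** *With suitable parameters, Algorithm 3 is an $\epsilon$-estimator on the matrices in $\mathcal K_n$ of condition number at most $\kappa$. Its number of queries is*

- *(a) $\tilde O(\sqrt{\kappa/\epsilon})$ for every $\alpha$;*
- *(b) $\tilde O(\epsilon^{-\gamma}+\kappa)$ for $\alpha>1$;*
- *(c) $\tilde O\big(\epsilon^{-\gamma}+\min\{\kappa,(n/\epsilon)^{1/\alpha}\}^{1/3}\big)$ for $\alpha\ge8/7$, where $\kappa=\infty$ is allowed.*

**Remark III.8.** In [1], the costs of accuracy and conditioning are multiplied, while in (b) and (c) they are added. The polynomial degree lower bounds of [1] do not apply, because our estimate is not the trace of a fixed polynomial in $A$.

### D. Connection with Earlier Methods

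Wenger et al. [7] use one approximation of a kernel matrix as both preconditioner and control variate, and we adopt that design. Their rates faster than Hutch++ come from approximations tailored to particular kernels and data dimensions. Our surrogates are learned from products, uniformly over $\mathcal K_n$.

The loop in Algorithm 1 follows the pattern of Jambulapati et al. [8], who recover structured matrices such as Laplacians by sketching a dual certificate. Program (1) is in the spirit of max-norm constrained likelihood estimation [10].

Theorem III.3 combines length-squared sampling [11] with selection from a finite family by sketching. The general finite-family bound of Amsel et al. [9], applied to our family, would give about $\sqrt{nk}$ queries in place of $k$.

Separating spectral scales by regularized linear solves appears in [12]. Our lower bounds use Gaussian conditioning as in [14], and a shift by a multiple of the identity as in [13].

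## IV. Lower Bounds

The hard instance consists of pairs of similar points placed in a weak uniform background. Infinite divisibility limits how much noise can be hidden in that background. A stronger background hides more noise, but its top eigenvalue eventually dominates $\operatorname{tr}A^\alpha$. Balancing these effects produces the exponent $\gamma$.

**Theorem IV.1.** *Fix $\alpha>0$ with $\alpha\ne1$, and let $\epsilon$ be sufficiently small.*

- *(a) For all $n\ge n_0(\alpha)$, every $\epsilon$-estimator on $\mathcal K_n$ needs $\Omega(\min\{n,\epsilon^{-\gamma}\})$ queries.*
- *(b) For each $\kappa\ge6$ there is a dimension $n=\Theta(\min\{\sqrt{\kappa/\epsilon},\epsilon^{-\gamma}\})$ in which $\Omega(n)$ queries are needed, even on the matrices in $\mathcal K_n$ of condition number at most $\kappa$.*

**Remark IV.2.** Part (a) matches Theorem III.5 for every integer order. It also matches Theorem III.7(c) for every real $\alpha\ge8/7$ when $n\le\epsilon^{-2}$, because then $(n/\epsilon)^{1/(3\alpha)}\le\epsilon^{-1/\alpha}\le\epsilon^{-\gamma}$. Part (b) gives the matching ranges of $\kappa$ listed in the introduction.

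**Theorem IV.3.** *For integer $\alpha\ge2$, the optimal number of queries for an $\epsilon$-estimator on the larger class $\mathcal D_n$ is $\tilde\Theta(\min\{n,\epsilon^{-2\alpha/(3\alpha-2)}\})$.*

**Remark IV.4.** At $\alpha=2$ this exponent equals $1$. Thus a known diagonal and nonnegative entries give no polynomial advantage over Hutch++ for the quadratic entropy. The whole improvement to $\epsilon^{-2/3}$ is due to infinite divisibility.

## V. Conclusion

Infinite divisibility lowers the query complexity of matrix-based Rényi's entropy by a polynomial factor. We have determined that complexity up to logarithms for all integer orders, and for non-integer orders over the stated ranges of conditioning. The complexity of non-integer orders beyond those ranges is not settled here. We also leave open whether surrogates of the same quality can be computed at a practical arithmetic cost.

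## Appendix: Proof of Main Results

### A. Standard Tools

**Lemma A.1** (Johnson–Lindenstrauss). *Fix $N$ row vectors and $\xi,\delta\in(0,1/2)$. Let $G$ have $s\ge C\xi^{-2}\log(N/\delta)$ columns of independent $N(0,1/s)$ entries. With probability at least $1-\delta$, any two of the vectors, possibly equal, satisfy*
$$|\langle xG,yG\rangle-\langle x,y\rangle|\le\xi\|x\|\|y\|.$$

**Lemma A.2** (Hutch++ [5]). *For symmetric $D$ and an integer $s\ge1$, there is an estimate $\mathrm H_s(D)$, computed from $O(s)$ products, such that*
$$\mathbb E|\mathrm H_s(D)-\operatorname{tr}D|\le2s^{-1/q}\|D\|_q\qquad\text{for all }1\le q\le2.$$

*Proof.* Let $P$ project onto the range of $D\Omega$, where $\Omega$ is Gaussian with $2s+3$ columns. By [15, Theorem 10.5],
$$\mathbb E\|(I-P)D\|_F\le\Big(2\sum_{i>s}\sigma_i(D)^2\Big)^{1/2}\le\sqrt2\,s^{1/2-1/q}\|D\|_q.$$
Compute $\operatorname{tr}PDP$ exactly. Estimate $\operatorname{tr}(I-P)D(I-P)$ by averaging $s$ Gaussian quadratic forms. Given $P$, this average is unbiased and has standard deviation at most $\sqrt{2/s}\,\|(I-P)D\|_F$. ∎

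**Lemma A.3.** *Let $W$ have rows $w_1,\dots,w_n$, and let $\pi$ be a distribution with $\pi_i\ge\|w_i\|^2/F$. For $\lambda>0$, draw $\ell\ge C(1+F/\lambda)L$ independent indices from $\pi$, and let $\tilde W$ have the corresponding rows $w_i/\sqrt{\ell\pi_i}$. With probability at least $0.99$,*
$$\tfrac12(W^\top W+\lambda I)\preceq\tilde W^\top\tilde W+\lambda I\preceq2(W^\top W+\lambda I).$$

*Proof.* Work in the row space of $W$. Conjugate the summands $(w_i^\top w_i/\pi_i+\lambda I)/\ell$ by $(W^\top W+\lambda I)^{-1/2}$. They are then PSD with norm at most $(1+F/\lambda)/\ell$, and their sum has mean $I$. The matrix Chernoff inequality [16, Theorem 1.1] bounds the failure probability by $2n\exp(-c\ell/(1+F/\lambda))$. ∎

### B. Proof of Proposition III.1

Infinite divisibility gives $C=K^{\circ1/L}\in\mathcal C_n$. The first-order optimality condition for (1) therefore yields
$$\sum_{i,j}a_ia_j(\hat K-M)_{ij}(\hat C-C)_{ij}\le0.$$
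Put $H_{ij}=(\hat K-K)_{ij}(\hat C-C)_{ij}\ge0$. The matrices $(a_ia_jC_{ij})$ and $(a_ia_j\hat C_{ij})$ are PSD with trace one. Hence
$$|H|_a\le\sum_{i,j}a_ia_j(M-K)_{ij}(\hat C-C)_{ij}\le2r.$$

For $0\le y\le x\le1$ we have $x^L-y^L\le Lx^{L-1}(x-y)$. Considering $x\ge1/e$ and $x<1/e$ separately shows that $x^{L-1}\le e(x^L+1/n)$. Apply both inequalities with $\{x,y\}=\{C_{ij},\hat C_{ij}\}$ to get
$$(K-\hat K)_{ij}^2\le eL\big(K_{ij}+|K_{ij}-\hat K_{ij}|+1/n\big)H_{ij}.$$
Let $d=|K-\hat K|_a$. By Cauchy–Schwarz and $1\le\|K\|\le\beta$,
$$d^2\le eL(\|K\|+d+1)\,|H|_a\le2eLr(2\beta+d).$$
It follows that $d\le\sqrt{4eLr\beta}+2eLr\le12L\sqrt{r\beta}$. ∎

### C. Proof of Theorem III.2

The matrix $K$ has a nonnegative unit top eigenvector, whose inner product with $\mathbf 1$ is at least one. Thus $\|K\|^p\le\mathbf 1^\top K^p\mathbf 1\le n\|K\|^p$. Since $n^{1/p}<2$, we obtain $\|K\|\le\beta\le2\|K\|$ and $\|K\|_p\le2\beta$.

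We show that each iteration preserves the inequality $\|K-M\|_p\le r$. Write $R=K-M$ and $\rho=\|R\|_p\le r$. Assume that the conclusion of Lemma A.1 holds for the rows of $U$ and $V$, noting that $\xi<1/3$. If $UG=0$, then $R=0$ and we are done. Otherwise
$$\|U_i\|\le2a_i\|U\|_F,\qquad\|V_j\|\le2a_j\|V\|_F.$$
Also $UV^\top=R^{p-1}$, $\|U\|_F=\rho^L$ and $\|V\|_F\le n^{1/p}\rho^{L-1}\le2\rho^{L-1}$. Therefore
$$\big|(R^{p-1}-UGG^\top V^\top)_{ij}\big|\le8\xi a_ia_j\rho^{p-1}.\tag{3}$$

By Proposition III.1, $K$ is feasible in step 4. Consequently $\Delta=M'-M$ satisfies $\|\Delta\|_p\le\rho$, and $|K-M'|_a\le2w$. The constraint $(K-M')VG=0$ gives $\langle UGG^\top V^\top,K-M'\rangle=0$. Together with (3), this implies
$$\langle R^{p-1},\Delta\rangle=\rho^p-\langle R^{p-1},K-M'\rangle\ge\rho^p-16\xi w\rho^{p-1}=\rho^p-\tfrac15r\rho^{p-1}.$$

Expand $\operatorname{tr}(R-\Delta/(2p))^p$. By Hölder's inequality, the terms of degree at least two in $\Delta$ total at most $((1+\frac1{2p})^p-\frac32)\rho^p\le0.15\rho^p$. As $p$ is even,
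$$\Big\|R-\frac\Delta{2p}\Big\|_p^p\le1.15\rho^p-\tfrac12\langle R^{p-1},\Delta\rangle\le0.65\rho^p+0.1r\rho^{p-1}\le\tfrac34r^p.$$
This proves the invariant. At termination, $\|K-M\|\le\beta/(2k)\le\|K\|/k$.

There are $O(L^2)$ iterations, so for large $C$ all applications of Lemma A.1 succeed with probability $0.99$. An iteration costs $O(Ls)=O(L^4\beta/r)$ queries. The geometric sum of these costs is $O(kL^5)$. ∎

### D. Proof of Theorem III.3

We first encode each data point by a short label.

**Lemma A.4.** *For $\zeta\in(0,1)$ there is a finite set $\mathcal Z$ of vectors, depending only on $n$ and $\zeta$, with $\log|\mathcal Z|=O(\zeta^{-2}L^3\log(L/\zeta))$ and the following property. For each infinitely divisible $K\in\mathcal C_n$, some $z\in\mathcal Z^n$ satisfies $\|K-K_z\|_F\le\zeta\|K\|_F$, where $(K_z)_{ij}=\langle z_i,z_j\rangle^L$.*

*Proof.* The matrix $C=K^{\circ1/L}$ is the Gram matrix of unit vectors. Put $\xi=\zeta/(15L)$. Map these vectors to dimension $O(\xi^{-2}L)$ by Lemma A.1 with accuracy $\xi/2$. Round the images to a $\xi/8$-net $\mathcal Z$ of the ball of radius two. Then $|\langle z_i,z_j\rangle-C_{ij}|\le\xi$.

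With $x=\max\{C_{ij},1/e\}$, we have $x+\xi\le x(1+1/L)$, and so
$$|(K-K_z)_{ij}|\le L\xi(x+\xi)^{L-1}\le e^2L\xi(K_{ij}+1/n).$$
Hence $\|K-K_z\|_F\le e^2L\xi(\|K\|_F+1)\le\zeta\|K\|_F$. ∎

There are too many labelings for a direct union bound. The next lemma needs a union bound only over a few rows at a time, at the price of an error of low rank.

**Lemma A.5.** *Let $X$ have $n$ rows and satisfy $\|X\|_F\le2$. Let $\mathcal F$ be a known finite family with a member within $\eta\in(0,1]$ of $X$ in Frobenius norm. Suppose that, for every $\ell$ and every list of $\ell$ row indices, the members of $\mathcal F$ have at most $e^{(\ell+q)b}$ distinct restrictions to those rows, where $b\ge L$. For any integer $h\ge1$, one can use $O(b(\eta^{-2}L+q/h))$ products with $X$ to find $\hat X$ such that, with probability at least $0.98$,*
$$\|X-\hat X\|_F\le5,\qquad\sigma_h(X-\hat X)\le5\eta/\sqrt h.$$

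*Proof.* Query $XG$, where $G$ has $s$ columns of independent $N(0,1/s)$ entries. Among the members of $\mathcal F$ with Frobenius norm at most three, choose $\hat X$ minimizing $\|(X-\hat X)G\|_F$. Put $W=X-\hat X$, so that $\|W\|_F\le5$. Comparing with the close member and using Lemma A.1 gives $\|WG\|_F^2\le2\eta^2$ with probability $0.99$.

Set $\lambda=\eta^2/h$ and $\ell=\lceil C(1+25/\lambda)L\rceil$. Consider every matrix $T$ obtained by listing $\ell$ nonzero rows of $X-F$, for some $F\in\mathcal F$, and scaling each to unit length. There are at most $n^\ell e^{(\ell+q)b}$ such matrices. For each of them, the lower tail of $\chi^2_{hs}$ gives
$$\|TG\|_F^2\ge h\,\sigma_h(T)^2/2\tag{4}$$
except with probability $e^{-hs/16}$. With $s$ as in the statement, (4) holds for all $T$ with probability $0.99$.

Fix $G$ with both properties. If $W\ne0$, apply Lemma A.3 to $W$ with $\pi_i=\|w_i\|^2/\|W\|_F^2$. By Markov's inequality, some sample $\tilde W$ satisfies both the conclusion of that lemma and $\|\tilde WG\|_F^2\le4\eta^2$. All rows of $\tilde W$ have equal length, so it is a multiple of some $T$ and obeys (4). Thus
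$$\sigma_h(W)^2\le2\sigma_h(\tilde W)^2+\lambda\le17\eta^2/h.\qquad∎$$

*Proof of the theorem.* We maintain an explicit matrix $M$, initially zero and not necessarily symmetric. Let $K=nA$ and $E=K-M$. A product with $E$ or $E^\top$ costs one query. By Lemma A.1, $O(L)$ queries estimate $\|K\|_F$ and all column norms of $E$ within ten percent. We stop if these estimates certify the target accuracy.

Otherwise $\|E\|_F\ge\|K\|_F/(4\sqrt k)$. Rescale $K$, $M$ and all the $K_z$ by a known common factor so that $1/2\le\|E\|_F\le1$. There are at most $2L$ powers of two $r\le n$, and $\|E\|_F^2\le\sum_rr\,\sigma_r(E)^2$ when summed over them. One of them therefore satisfies
$$\sigma_r(E)\ge\sigma:=(8Lr)^{-1/2}.$$
Suppose for now that this $r$ is known. Set $h=\lceil10^{-5}r/L\rceil$ and $\eta=10^{-5}/L$, so that
$$5\eta/\sqrt h\le\sigma/20,\qquad5\sqrt{h-1}\le r\sigma/20.\tag{5}$$
Lemma A.4 with $\zeta=\eta/(160\sqrt k)$ provides a labeling $z$ with $\|K-K_z\|_F\le\eta/40$. Put $b=L+\log|\mathcal Z|=\tilde O(k)$.

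*Step 1: finding a subspace.* Sample columns of $E$ with probabilities proportional to their estimated squared norms. Apply Lemma A.3 to $E^\top$ with $F=4$ and $\lambda=\sigma^2/50$. We obtain a known sampling matrix $S$ with $m=O(rL^2)$ columns such that $X=ES$ satisfies $\|X\|_F\le2$ and
$$\tfrac12(EE^\top-\lambda I)\preceq XX^\top\preceq2EE^\top+\lambda I.\tag{6}$$

Since $\mathbb E\|(K-K_z)S\|_F^2\le(\eta/40)^2$, the family $\{(K_y-M)S:y\in\mathcal Z^n\}$ has a member within $\eta$ of $X$ with probability $0.99$. Any $\ell$ rows of a member depend on at most $\ell+m$ labels. Lemma A.5 applies with $q=m$ and returns $\hat X$.

Let the columns of $V$ be an orthonormal basis for the range of $\hat X$. By (6), $\sigma_r(X)\ge0.7\sigma$. Since $X=VV^\top X+(I-VV^\top)(X-\hat X)$, Weyl's inequality and (5) give $\sigma_{r-h+1}(V^\top X)\ge0.65\sigma$. The upper bound in (6) now yields
$$\sigma_{r-h+1}(E^\top V)\ge0.4\sigma.\tag{7}$$

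*Step 2: learning on the subspace.* Let $X'=E^\top V$, so that $\|X'\|_F\le1$. Draw $q=\lceil1600m/\eta^2\rceil$ indices with probabilities $\pi_i=\|V_i\|^2/\|V\|_F^2$. Let $S'$ be the average of the corresponding matrices $e_iV_i/\pi_i$. For every fixed $F$, a variance computation gives
$$\mathbb E\|F(S'-V)\|_F^2\le(m/q)\|F\|_F^2.$$
Take $F=K_z-M^\top$, which has Frobenius norm at most two. With probability $0.99$,
$$\|X'-FS'\|_F\le\|K-K_z\|_F+\|F(V-S')\|_F\le\eta.$$
The matrix $S'$ has at most $q$ nonzero rows. Hence Lemma A.5 applies to $X'$ and the family $\{(K_y-M^\top)S':y\in\mathcal Z^n\}$, and returns $\hat X'$.

*Step 3: reducing the error.* Let $j=r-2(h-1)\ge0.9r$. By (5), (7) and Weyl's inequality, $\sigma_j(\hat X')\ge0.35\sigma$. Let $U=\sum_{i\le j}x_iy_i^\top$, where $x_i,y_i$ are the leading pairs of singular vectors of $\hat X'$. Then
$$\begin{aligned}\langle VU^\top,E\rangle=\langle U,X'\rangle&\ge0.35j\sigma-\sum_{i\le j}\sigma_i(X'-\hat X')\\&\ge0.35j\sigma-5\sqrt{h-1}-j\sigma/20\ \ge\ 0.2j\sigma.\end{aligned}$$
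Since $\|VU^\top\|_F^2=j$, adding $0.2\sigma VU^\top$ to $M$ lowers $\|E\|_F^2$ by at least $0.04j\sigma^2\ge\|E\|_F^2/(250L)$.

An attempt costs $O(bL^5)$ queries, and for the correct $r$ it succeeds with probability at least $0.9$. Make $O(L)$ attempts for every power of two $r\le n$. Choose among the resulting matrices by estimating their squared errors to relative accuracy $10^{-4}/L$, which takes $O(L^3)$ fresh queries by Lemma A.1. Except with probability $n^{-C}$, the squared error is multiplied by at most $1-1/(300L)$. After $O(L^2)$ such rounds the algorithm stops, having made $\tilde O(k)$ queries. ∎

### E. Proof of Theorem III.5

The trace estimate and (2) are homogeneous, so we rescale for the analysis to $\operatorname{tr}A^\alpha=1$. Then $v\le1$, $\tau\le1/k$ and $\|B\|_\alpha\le1$. Let $q=\alpha/(\alpha-1)\in(1,2]$. Hölder's inequality gives
$$\|A^\alpha-B^\alpha\|_q\le\sum_{i=0}^{\alpha-1}\|A^i(A-B)B^{\alpha-1-i}\|_q\le\alpha\tau.$$
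By Lemma A.2, the expected error of the trace estimate is at most
$$2\alpha\tau k^{1/\alpha-1}\le2\alpha k^{1/\alpha-2}=2\alpha k^{-1/\gamma}.\tag{8}$$
Take $k=\lceil C\epsilon^{-\gamma}\rceil$ and apply Markov's inequality. A relative error $c\epsilon$ in the trace gives an additive error at most $\epsilon$ in $S_\alpha$. Each product with $A^\alpha-B^\alpha$ costs $\alpha$ queries. ∎

### F. Proof of Theorem III.7

Rescale again to $\operatorname{tr}A^\alpha=1$, and note that $u_0\le u$. Set $\epsilon_0=c\epsilon/\log(n/\epsilon)$ for a small constant $c$. In the three cases, choose $k$ to be the ceiling of
$$\sqrt{\kappa/\epsilon_0},\qquad\epsilon_0^{-\gamma}+\kappa,\qquad\epsilon_0^{-\gamma}+\min\{\kappa,(n/\epsilon_0)^{1/\alpha}\}^{1/3},$$
respectively.

*Quadrature.* Let $f(z)=e^{\alpha z}(1+e^z)^{-m}$. Then $\int_{\mathbb R}f=c_\alpha$, and for $\lambda>0$,
$$t^\alpha\Big(\frac\lambda{\lambda+t}\Big)^m=\lambda^\alpha f(\log t-\log\lambda).$$
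In the strip $|\operatorname{Im}z|<\pi/2$, the function $f$ is analytic and $|f(z)|\le2^{m/2}f(\operatorname{Re}z)$. For an analytic function that decays uniformly in this strip and has horizontal $L^1$ norms at most $N$, the trapezoidal rule with step $h$ has error at most $2N/(e^{\pi^2/h}-1)$ [17, Theorem 5.1]. Apply this to the translates of $f$. The sum over all $t=e^{jh}$ then approximates $\operatorname{tr}A^\alpha$ within $O(\epsilon_0)$.

The omitted small nodes contribute $O(\epsilon_0)$, because $\operatorname{tr}R_t(A)^m\le n$. So do the omitted large nodes, because $t^\alpha\operatorname{tr}R_t(A)^m\le(v/t)^{m-\alpha}$ and $m-\alpha\ge1$. The number of retained nodes, multiplied by $h$, is $O(\log(n/\epsilon_0))$.

*Cost of a node.* Write $y=y_t$, $s=s_t$ and $P=B+(t+\tau)I$. By (2),
$$A+tI\preceq P\preceq(1+2y)(A+tI).$$
Put $\zeta=\epsilon_0^{\alpha+1}/n$. Chebyshev iteration supplies a polynomial $g$ of degree $O(\sqrt{1+y}\log(1/\zeta))$ with $|1-xg(x)|\le\zeta$ on $[1/(1+2y),1]$. The symmetric matrix
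$$\tilde R_t=I-tP^{-1/2}\,g\big(P^{-1/2}(A+tI)P^{-1/2}\big)\,P^{-1/2}$$
is then within $\zeta$ of $R_t(A)$ in spectral norm. The node costs $\tilde O(s\sqrt{1+y})=\tilde O(k+\sqrt y)$ queries. This is $\tilde O(k)$ in all three cases, since
$$y\le\min\{\kappa,(n/\epsilon_0)^{1/\alpha}\}/k.$$

Furthermore, $t^\alpha\|\tilde R_t^m-R_t(A)^m\|_1=O(\epsilon_0)$. Replacing $\tilde R_t$ by $R_t(A)$ therefore changes both the weighted trace and the weighted bounds from Lemma A.2 by $O(\epsilon_0)$.

*Error at a node.* Let $D=R_t(A)^m-R_t(B)^m$ and $\theta=\min\{1,y\}$. Both $R_t(A)$ and $R_t(B)$ lie between $0$ and $I$, and
$$R_t(A)-R_t(B)=t(A+tI)^{-1}(A-B)(B+tI)^{-1}.$$
This difference has spectral norm at most $\theta$ and Frobenius norm at most $\|A-B\|_F/t$. As $m-1\ge\alpha$, both $\operatorname{tr}R_t(A)^{m-1}$ and $\operatorname{tr}R_t(B)^{m-1}$ are at most $t^{-\alpha}$. Telescoping and Hölder's inequality give
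$$\|D\|\le m\theta,\qquad\|D\|_1\le m\theta t^{-\alpha},\qquad\|D\|_F\le m\|A-B\|_F/t.$$
We also have $\|D\|_F^2\le\|D\|\|D\|_1$. Lemma A.2 with $q=1$ and $q=2$ now bounds the expected error of $t^\alpha Z_t$ by $O(e_t+\epsilon_0)$, where
$$e_t=\min\Big\{\frac\theta s,\ \ \frac{\theta t^{\alpha/2}}{\sqrt s},\ \ \frac{t^{\alpha-1}}{\sqrt{ks}}\Big\}.\tag{9}$$
The third term is included only for $1<\alpha<2$, where it follows from (2) and $\|A\|_F\le1$.

In case (a), $e_t\le\theta/s\le y/k\le\kappa/k^2\le\epsilon_0$. In cases (b) and (c), we show that $e_t\le k^{1/\alpha-2}$, which is at most $\epsilon_0$.

Suppose first that $y\le1$, as always happens in case (b). Then $s=k$ and $\theta\le1/(kt)$. If $t\ge k^{-1/\alpha}$, the first term of (9) gives the claim. If $t<k^{-1/\alpha}$, use the second term when $\alpha\ge2$ and the third when $\alpha<2$. These are at most $t^{\alpha/2-1}k^{-3/2}$ and $t^{\alpha-1}/k$ respectively, and each is at most $k^{1/\alpha-2}$.

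Suppose now that $y>1$. Then $x=kt<1$ and $s\ge k\sqrt x$. The second and third terms of (9) are at most
$$k^{-(\alpha+1)/2}x^{\alpha/2-1/4}\qquad\text{and}\qquad k^{-\alpha}x^{\alpha-5/4}.$$
For $\alpha\ge2$ the former suffices, since $(\alpha+1)/2\ge2-1/\alpha$. For $8/7\le\alpha<2$, take their geometric mean with weights $2-2/\alpha$ and $2/\alpha-1$. It equals $k^{1/\alpha-2}x^{7/4-2/\alpha}\le k^{1/\alpha-2}$.

Summing over the nodes gives expected relative error $O(\epsilon_0\log(n/\epsilon_0))$ in the trace. Markov's inequality completes the proof when $c$ is small enough. ∎

### G. Proof of Theorem IV.1

Let $m$ be large, put $N=2(m+1)$, and let the columns of $Q\in\mathbb R^{(m+1)\times m}$ be an orthonormal basis of $\mathbf 1^\perp$. Write $J$ for an all-ones matrix. For $G\in\mathbb R^{m\times m}$, define
$$K(G)=(1-\eta)I+\eta J+\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad X=\tfrac14I+\sigma QGQ^\top,$$
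where
$$0<\eta\le\tfrac14\min\{1,m^{1/\alpha-1}\},\qquad0<\sigma\le\frac1{160\sqrt m}.\tag{10}$$
This matrix has unit diagonal. We compare the laws $G=G_0$ and $G=G_0+\mu I$. Here $G_0$ has independent standard Gaussian entries, and $\mu=C_1/\sqrt m$ for a large constant $C_1$.

**Lemma A.6.** *Assume (10), and suppose that a class contains $K(G)/N$ with probability at least $0.999$ under each law. There is a constant $c>0$ such that, for $\epsilon\le c\sigma/\sqrt m$, every $\epsilon$-estimator on the class needs $\Omega(m)$ queries.*

*Proof.* We compute the spectrum, separate the two entropies, and then bound the information in a query.

*Spectrum.* The vectors $(\mathbf 1,\pm\mathbf 1)$ are eigenvectors with eigenvalues $5/4-\eta+\eta N$ and $3/4-\eta$, whatever $G$ is. The remaining eigenvalues are $1-\eta\pm s_i$, where
$$Y=\tfrac14I+\sigma G=\sum_is_ix_iy_i^\top$$
is a singular value decomposition. On the convex set $\mathcal G=\{G:\|G\|\le4\sqrt m\}$ we have $\|\sigma G\|\le1/40$, so $s_i\in[0.2,0.3]$. All eigenvalues except the first then lie in $[0.45,1.3]$. Hence, on $\mathcal G$,
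$$\Phi(G):=\operatorname{tr}K(G)^\alpha=O(m),\qquad\operatorname{cond}K(G)\le3+12\eta m.\tag{11}$$

*Separation.* Put $\phi(s)=(1-\eta+s)^\alpha+(1-\eta-s)^\alpha$. The derivative of $\Phi$ in a direction $\Delta$ is
$$\sigma\sum_i\phi'(s_i)\,x_i^\top\Delta y_i.$$
On $[0.2,0.3]$, the function $\phi'$ has the sign of $\alpha-1$, and its absolute value lies between two positive constants. It follows that $\Phi$ is $C_2\sigma\sqrt m$-Lipschitz on $\mathcal G$ in Frobenius norm. Also $x_i^\top y_i=y_i^\top Yy_i/s_i\ge2/3$. Thus the derivative in direction $I$ has constant sign and absolute value at least $c_2\sigma m$.

Extend $\Phi$ from $\mathcal G$ with the same Lipschitz constant, and let $\Phi_0$ be the mean of the extension at $G_0$. For large $m$, $\|G_0\|\le3\sqrt m$ with probability at least $0.999$. By the Gaussian Poincaré inequality and Chebyshev's inequality, with probability at least $0.989$ we have both this bound and
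$$|\Phi(G_0)-\Phi_0|\le10C_2\sigma\sqrt m.$$
On this event the segment from $G_0$ to $G_0+\mu I$ lies in $\mathcal G$. Choosing $C_1\ge21C_2/c_2$ gives
$$|\Phi(G_0+\mu I)-\Phi_0|\ge11C_2\sigma\sqrt m.$$
By (11), the entropies under the two laws then lie in two fixed sets at distance $\Omega(\sigma/\sqrt m)$. An estimator as in the lemma identifies each law with probability at least $0.988\cdot\frac23>0.65$. Its two transcript distributions must therefore have total variation distance at least $0.3$.

*Information.* Fix the estimator's random seed, and stop it after its budget of $s$ queries on every input. Each query can be simulated by one product with $G$ and one with $G^\top$. We may assume that the right query vectors are orthonormal, and likewise the left ones.

Let $P$ and $P'$ project onto the complements of the earlier left and right query vectors. Given the past, $G-PGP'$ is known. The block $PGP'$ is still standard Gaussian on these subspaces, with mean $0$ under one law and $\mu PP'$ under the other. This follows by induction, since orthogonal components of a standard Gaussian are independent.

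The only new part of an answer $Gx$ is thus $PGx$, whose law is $N(0,P)$ or $N(\mu Px,P)$. These laws have Kullback–Leibler divergence at most $\mu^2/2$, and the same holds for left queries. By the chain rule, the divergence between transcripts is at most $s\mu^2$. Pinsker's inequality gives $s\ge0.18/\mu^2=\Omega(m)$. ∎

**Lemma A.7.** *If $\sigma=\eta/(40\sqrt m)$, then $K(G)$ is infinitely divisible for every $G\in\mathcal G$.*

*Proof.* The matrix $H=\sigma QGQ^\top/\eta$ has norm at most $1/10$, so all entries of $K(G)$ are positive. Let $\Lambda$ be the entrywise logarithm of $K(G)/\eta$. Its diagonal blocks equal $\log(1/\eta)I$. Its upper right block is
$$\log\Big(1+\frac1{4\eta}\Big)I+H+F,$$
where
$$F_{ij}=\log(1+H_{ij})-H_{ij}\quad(i\ne j),\qquad F_{ii}=\log\Big(1+\frac{\eta H_{ii}}{\eta+1/4}\Big)-H_{ii}.$$
We have $|F_{ij}|\le H_{ij}^2$ for $i\ne j$, and $|F_{ii}|\le|H_{ii}|+H_{ii}^2$. All absolute row and column sums of $F$ are therefore at most $0.11$, and $\|H+F\|\le0.21$. On the other hand,
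$$\log\frac1\eta-\log\Big(1+\frac1{4\eta}\Big)=\log\frac1{\eta+1/4}\ge\log2>0.21.$$
Hence $\Lambda\succeq0$. By the Schur product theorem, $K(G)^{\circ r}=\eta^r\sum_{j\ge0}r^j\Lambda^{\circ j}/j!$ is PSD for every $r>0$. ∎

*Proof of the theorem.* Take
$$\nu=\min\{\kappa/6,\ m,\ m^{1/\alpha}\},\qquad\eta=\frac\nu{4m},\qquad\sigma=\frac\eta{40\sqrt m}.$$
Then (10) holds. Under both laws, $G\in\mathcal G$ with probability at least $0.999$. In that event $K(G)$ is infinitely divisible, and its condition number is at most $3+3\nu\le\kappa$. Moreover,
$$\frac\sigma{\sqrt m}=\frac\nu{160m^2}=\Omega\big(\min\{\kappa m^{-2},m^{-1/\gamma}\}\big).$$
Lemma A.6 applies when $m$ is a small constant multiple of $\min\{\sqrt{\kappa/\epsilon},\epsilon^{-\gamma}\}$. This proves (b) with $n=N$.

For (a), take $\kappa=\infty$, and let $m$ be a small constant multiple of $\min\{n,\epsilon^{-\gamma}\}$. With $d=\lfloor n/N\rfloor$, replace $K(G)$ by
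$$(K(G)\otimes J_d)\oplus I_{n-dN}.$$
This preserves infinite divisibility and the unit diagonal, and each query can be simulated by one query to $K(G)$. The trace of its $\alpha$-th power is $d^\alpha(\Phi(G)+b)$ for a known $b\in[0,N]$. The entropy gap in Lemma A.6 therefore keeps the same order. ∎

### H. Proof of Theorem IV.3

Every $K\in\mathcal C_n$ satisfies $|K|_a=a^\top Ka\le\beta$. We can therefore run Algorithm 1 with $\hat K=0$ and $w=\beta$, omitting (1). The proof of Theorem III.2 is unchanged, except that an iteration now costs $\tilde O(\beta^2/r^2)$ queries. Thus $\tilde O(k)$ queries give a PSD matrix $B$ with $\operatorname{tr}B^\alpha\le\operatorname{tr}A^\alpha$ and $\|A-B\|\le v/\sqrt k$. The bound (8) becomes $2\alpha k^{1/\alpha-3/2}$, which proves the upper bound.

For the lower bound, take $\eta=m^{1/\alpha-1}/4$ and $\sigma=\eta/(40\sqrt{\log m})$. These satisfy (10) because $\alpha\ge2$. Under either law, each entry of $QGQ^\top$ is Gaussian, with variance at most one and mean at most $\mu$ in absolute value. With probability $1-o(1)$, all these entries are at most $40\sqrt{\log m}$ in absolute value and $G\in\mathcal G$. Then $K(G)$ is nonnegative and positive definite, so $K(G)/N\in\mathcal D_N$.

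Lemma A.6 now requires $\Omega(m)$ queries whenever $\epsilon\le c\,m^{1/\alpha-3/2}/\sqrt{\log m}$. Padding to dimension $n$ as above completes the proof. ∎
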